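# Protecting a Full-Mesh Network with p-Cycles: Tight Spare-Capacity Bounds for Metric Costs and in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much more spare capacity p-cycles can require than unrestricted rerouting when the graph is complete, link costs obey the triangle inequality, and symmetric demands exactly fill the existing capacity of their direct links. On $n$ nodes, the worst-case ratio between the costs of the added capacity is $\Theta(\log n)$. When costs are distances in the Euclidean plane, it is $\Theta(\log n/\log\log n)$. The lower bounds hold even for the linear relaxation of the flows-and-slacks model of Rajan and Atamtürk, in which cycles are directed and working flow may be moved. The upper bounds are attained by integer undirected p-cycles constructed in polynomial time.

**Keywords:** Crossing numbers, p-cycles, spare capacity, survivable network design, worst-case analysis.

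## 1. Introduction

Suppose that a network carries its demands with no capacity to spare, and that capacity must be added so that it survives the failure of any one link. The cheapest solution allows all flow to be rerouted after a failure. Faster recovery is obtained by placing the spare capacity on preconfigured cycles, the *p-cycles* of Grover and Stamatelakis [8]. A p-cycle protects its chords as well as its own links, so one cycle can serve many links of a dense graph.

Rajan and Atamtürk [15] make the cycles directed and choose them jointly with the working flow. They prove that pricing the cycles is NP-hard, already on complete graphs. On their small dense instances, column generation gives a total capacity about 15% above that of global rerouting. Stamatelakis and Grover [16] explain the efficiency of p-cycles by counting the restoration paths that a single preconfigured pattern can provide. Neither analysis bounds the cost of an optimal family of cycles against the cost of rerouting.

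We ask whether the two costs of protection stay within a constant factor in the setting that seems most favorable to cycles. The graph is complete and the costs are metric, so every set of at least three nodes lies on a cycle costing at most twice a spanning tree of the set, and that cycle protects every link inside the set. Demands are symmetric, the existing capacity of each link equals the demand between its ends, and only added capacity is paid for.

The answer is negative. The worst-case ratio is $\Theta(\log n)$ for metric costs and $\Theta(\log n/\log\log n)$ for Euclidean costs in the plane. Neither bound depends on the size of the demands or on the spread of the costs.

The closest earlier results concern trees. Goemans and Bertsimas [6] meet connectivity requirements by superimposing one tree per requirement level, and give a tight analysis of this heuristic. Agrawal, Klein, and Ravi [1] superimpose forests and obtain a ratio logarithmic in the largest requirement. We use their layering, and our metric upper bound is a short extension of it. The main work is the Euclidean upper bound, which shows that in the plane layering gains a factor $\log\log n$. Its proof combines splitting-off, Székely's crossing-number method [17], and the principle, familiar from Jones [10], that a curve of finite length is nearly straight at most scales.

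Our lower bounds apply to every choice of cycles and working flow. The underlying networks are adapted from the online Steiner tree examples of Imase and Waxman [9] and of Alon and Azar [3]. For a related problem on random forests, Könemann et al. [11] proved a lower bound of 4; we return to it in Section 5.

**Outline.** Section 2 gives the models and the main theorem. Section 3 constructs the cycles and proves the metric upper bound. Section 4 treats the plane, and Section 5 gives the matching examples.

## 2. Restoration models

Let $G=(N,E)$ be the complete graph on $n\ge3$ nodes. Link $e=[ij]$ has two arcs $(ij)$ and $(ji)$, a cost $h_e>0$, and a demand $d_e\in\mathbf Z_+$ in each direction. Its existing capacity is $d_e$. Capacity is available in both directions, and routing is free.

An instance is *metric* if $h$ satisfies the triangle inequality. It is *Euclidean* if $N\subset\mathbf R^2$ and $h$ is Euclidean distance. We write $\delta(S)$ for the set of links with exactly one end in $S$, and $y(F)=\sum_{e\in F}y_e$. Logarithms are binary, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

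### 2.1 Global rerouting

Model (GLR) of [15] asks for added capacities $y\in\mathbf Z_+^E$ of minimum cost $h\cdot y$ such that, after the deletion of any one link, all demands can be routed fractionally within the capacities $d+y$.

**Lemma 1** *A vector $y\ge0$ permits these routings if and only if*

$$y(\delta(S)\setminus\{f\})\ge d_f\qquad\forall S\subset N,\ \forall f\in\delta(S).\tag{1}$$

PROOF: The demand leaving $S$ is $d(\delta(S))$. When $f\in\delta(S)$ fails, the capacity of the cut is $d(\delta(S))-d_f+y(\delta(S)\setminus\{f\})$. This gives (1).

Conversely, (1) provides a flow of value $d_f$ between the ends of $f$ that avoids $f$ and fits within $y$. This flow and its reverse restore the two demands on $f$. All other demands stay on their direct links. $\diamond$

Thus (GLR) coincides here with ordinary link restoration for working capacities $d$, the problem studied in [4].

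### 2.2 Protection by cycles

Cycles are simple and have at least three nodes. For an undirected cycle $C$, let $q_{Ce}$ be 1 if $e$ is on $C$, 2 if $e$ is a chord of $C$, and 0 otherwise. The model of [8] is

$$\text{(SCA)}\qquad\min\Big\{\sum_Ch(C)\,\xi_C:\ \sum_Cq_{Ce}\,\xi_C\ge d_e\ \ \forall e\in E,\quad \xi_C\in\mathbf Z_+\Big\}.$$

For a directed cycle $c$, let $\alpha^c_{ij}$ indicate that $(ij)$ is on $c$, and let $\rho^c_{ij}$ indicate that it is a chord. Model (RFS) of [15] chooses any routing of the demands, with total arc flows $x_{ij}$, together with slacks $z_c\ge0$ and capacities $y\in\mathbf Z_+^E$. It minimizes $h\cdot y$ subject to

$$x_{ij}\le\sum_c(\rho^c_{ij}+\alpha^c_{ji})z_c\qquad\forall (ij),\tag{2}$$

$$x_{ij}+\sum_c\alpha^c_{ij}z_c\le d_e+y_e\qquad\forall (ij),\ e=[ij].\tag{3}$$

### 2.3 The worst-case ratio

Let $Z$ denote optimal values, with a superscript LP for linear relaxations. A solution of (SCA) gives one of (RFS) by routing demands directly and using each cycle in both directions. A solution of (RFS) survives every link failure. Hence $Z_{\rm GLR}\le Z_{\rm RFS}\le Z_{\rm SCA}$.

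**Theorem 1** *Let $\varphi(n)=\log n$ for the class of metric instances and $\varphi(n)=\log n/\log\log n$ for the class of Euclidean instances. In each class the following hold.*

*(a) Every instance has a solution of (SCA) of cost $O(\varphi(n))\,Z^{\rm LP}_{\rm GLR}$, which can be found with polynomially many arithmetic operations.*

*(b) For every large $n$, some instance has $Z^{\rm LP}_{\rm RFS}=\Omega(\varphi(n))\,Z_{\rm GLR}$ and $Z_{\rm GLR}>0$.*

*In particular, the worst cases of $Z_{\rm RFS}/Z_{\rm GLR}$ and $Z_{\rm SCA}/Z_{\rm GLR}$ are both $\Theta(\varphi(n))$.*

Both completeness and the triangle inequality are needed. Take two stars, each with $k\ge2$ links of cost $1/k$ and no demand. Match their leaves by links of unit cost and unit demand. One spare unit on every star link and on two matching links shows that $Z_{\rm GLR}\le4$. No cycle has a chord, so (2) forces $k$ units of slack across the matching in each direction, and (3) gives $Z_{\rm RFS}\ge k$. The same holds if the missing links are added at cost $k$.

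## 3. A layering approach

Throughout Sections 3 and 4, $y$ is an optimal solution of the linear relaxation of (GLR).

### 3.1 Constructing the cycles

For $w=1,2,4,\dots$, let $E_w=\{e: w/2<d_e\le w\}$. For each nonempty $E_w$ we run the primal-dual Steiner forest algorithm [1, 7], with the links of $E_w$ as terminal pairs.

The algorithm starts from isolated nodes. It calls a component $S$ *active* if $\delta(S)\cap E_w\ne\emptyset$, and raises a variable $\pi^w_S$ at unit rate for every active component. Two components merge when the dual constraint of a link between them becomes tight. After pruning, it returns a forest $F_w$ that connects the ends of every link of $E_w$ and satisfies

$$h(F_w)\le2\sum_S\pi^w_S,\qquad\sum_{S:\,e\in\delta(S)}\pi^w_S\le h_e\quad\forall e\in E.\tag{4}$$

We may assume that every tree of $F_w$ contains a terminal pair. Put

$$\Lambda=\sum_w w\sum_S\pi^w_S .$$

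**Lemma 2** *For a metric instance, the forests $F_w$ yield a solution of (SCA) of cost at most $4\Lambda+16\,h\cdot y$.*

PROOF: If a tree $T$ of $F_w$ has at least three nodes, double it and take shortcuts. This gives a cycle through its nodes of cost at most $2h(T)$.

Otherwise $T$ is a link $[ij]\in E_w$. Choose an end $i$, and complete a triangle using the cheapest other link at $i$, whose cost we call $t_{iw}$. The triangle costs at most $2h(T)+2t_{iw}$.

Install $w$ units on each cycle obtained from $F_w$. Every link of $E_w$ is on such a cycle or is a chord of one, so the solution is feasible. By (4), its cost is at most $4\Lambda+2\sum_{i,w}w\,t_{iw}$, where the sum runs over the triangles.

Fix $i$. By (1) with $S=\{i\}$, the links at $i$ of cost at least $t_{iw}$ have total $y$-capacity above $w/2$. Distinct powers of two sum to less than twice the largest. So for every $a>0$,

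$$\sum_{w:\,t_{iw}\ge a}w\le4\,y(\{e\in\delta(\{i\}):h_e\ge a\}).$$

Integrating over $a$ and summing over $i$ gives $\sum_{i,w}w\,t_{iw}\le8\,h\cdot y$. $\diamond$

This construction is polynomial and does not use $y$. It remains to bound $\Lambda$.

### 3.2 Grouping the layers

Let $P=2^{\lceil2\log n\rceil}$, so that $n^2\le P<2n^2$. For $b\ge0$, *block* $b$ consists of the powers of two $w$ with $P^b\le w<P^{b+1}$.

**Lemma 3** *There are vectors $s^b\in\mathbf R^E_+$ with $\sum_bh\cdot s^b\le11\,h\cdot y$ such that $s^b(\delta(S))\ge w$ whenever $w$ is in block $b$ and $\delta(S)\cap E_w\neq\emptyset$.*

PROOF: Put $\bar s^b_e=\min\{2y_e,P^{b+1}\}$ if $2y_e\ge P^{b-1}$, and $\bar s^b_e=0$ otherwise.

Consider a cut as in the statement. By (1), $2y(\delta(S))>w$. If one of its links has $2y_e\ge P^{b+1}$, then $\bar s^b(\delta(S))\ge w$. Otherwise the cut loses at most $(n^2/4)P^{b-1}\le w/4$ in passing from $2y$ to $\bar s^b$. So $s^b=\frac43\bar s^b$ satisfies the cut conditions.

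For a fixed link $e$, the blocks with $P^{b+1}\le2y_e$ contribute at most $4y_e$ to $\sum_b\bar s^b_e$. At most two other blocks contribute, each $2y_e$. Hence $\sum_bs^b_e\le\frac{32}3y_e$. $\diamond$

PROOF OF THEOREM 1(a), METRIC CASE: For $w$ in block $b$, Lemma 3 and (4) give

$$w\sum_S\pi^w_S\le\sum_S\pi^w_S\,s^b(\delta(S))\le h\cdot s^b .$$

Each block has $\lceil2\log n\rceil$ members, so $\Lambda\le11\lceil2\log n\rceil\,h\cdot y$. Now apply Lemma 2. $\diamond$

### 3.3 Assigning the dual values to nodes

For the Euclidean case we need to locate the contributions to $\Lambda$.

Fix $w$. The *rank* of a node incident with $E_w$ is the largest cost of a link of $E_w$ at that node. Its *mate* is the other end of such a link. Order these nodes by rank, breaking ties in a fixed way. Each set $S$ with $\pi^w_S>0$ is *owned* by the highest of them that it contains.

**Sites.** A *site* $\sigma$ consists of a *weight* $w_\sigma=w$ and a node $p_\sigma$ that owns some set for this $w$. Its mate is denoted $p'_\sigma$. Its *radius* $r_\sigma$ is the sum of $\pi^w_S$ over the sets it owns. For a family $I$ of sites, let

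$$\operatorname{val}(I)=\sum_{\sigma\in I}w_\sigma r_\sigma .$$

The family of all sites has value $\Lambda$.

**Lemma 4**

*(i) The distance from $p_\sigma$ to $p'_\sigma$ is at least $r_\sigma$.*

*(ii) If a path of cost $\ell$ visits a nonempty family $U$ of sites of equal weight, then $\sum_{\sigma\in U}r_\sigma\le\ell+\max_{\sigma\in U}r_\sigma$. In particular, the distance between two sites of equal weight is at least the smaller of their radii.*

PROOF: (i) The sets owned by $p_\sigma$ are active during disjoint time intervals. Let the last of them, $S$, be active until time $T$. Then $r_\sigma\le T$.

Choose a link $e\in E_w\cap\delta(S)$. Until time $T$ its ends lie in different active components, so $2T\le h_e$ by (4). The end of $e$ in $S$ has rank at least $h_e$, and therefore so does $p_\sigma$.

(ii) Let $p$ be the highest node of $U$. A set owned by another node of $U$ contains that node and excludes $p$, so the path crosses its cut. Summing the dual constraints in (4) along the path bounds the total radius of the sites other than $p$ by $\ell$. $\diamond$

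Finally, define

$$L(I)=\min\{h\cdot s:\ s\ge0,\ \ s(\delta(S))\ge w_\sigma\text{ whenever }\sigma\in I\text{ and }S\text{ separates }p_\sigma\text{ from }p'_\sigma\}.$$

The function $L$ is monotone in $I$. If all weights in $I$ belong to block $b$, then $L(I)\le h\cdot s^b$ by Lemma 3.

## 4. Networks in the plane

We first show that capacity laid along straight lines supports sites of value proportional to its cost, however many weights occur. We then show that an optimal solution for $L(I)$ is nearly straight in most ranges of scales.

We use two classical results.

- **Few's bound** [5]. Any $k$ points in a square of side $K$ lie on a path of length at most $K(\sqrt{2k}+7/4)$.
- **The crossing lemma** [2, 12]. A drawing of a simple graph with $k$ vertices and $m\ge4k$ edges has at least $m^3/(64k^2)$ crossings. Hence for every $m$ it has at least $m^3/(64k^2)-k$.

### 4.1 Capacity on straight lines

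**Lemma 5** *Let $K\ge1$, and let $I$ be a family of sites in a square of side $K$, with radii in $[1,K]$. Consider finitely many lines with positive weights of total $W$. Suppose that for every $\sigma\in I$, the lines within distance $1/(50K)$ of $p_\sigma$ weigh at least $w_\sigma/6$. Then $\operatorname{val}(I)=O(KW)$.*

PROOF: Let the square be $[0,K]^2$, and merge coincident lines. Every line makes an angle of at most $45^\circ$ with one of the two axes. Each site receives weight at least $w_\sigma/12$ from lines of one of these two kinds. We treat the kinds separately. So assume that all lines are graphs of affine functions $g$ with $|g'|\le1$, and that every site receives at least $w_\sigma/12$.

By Lemma 4(ii), sites of equal weight are at distance at least 1. Choose $\varepsilon\in(\frac1{50K},\frac1{40K})$ so that no intersection point of two lines is at distance exactly $\varepsilon$ from a site. A line *meets* a site if it enters the open disc of radius $\varepsilon$ about it. Their vertical distance is then below $2\varepsilon$.

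Group the lines into *bundles* according to the pair $(\lfloor g(0)\rfloor,\lfloor g(K)\rfloor)$. The weight of a bundle is the total weight of its lines. Bundles have two properties.

**(A)** *The lines meeting two given sites of equal weight belong to at most four bundles.*

If such a line exists, the horizontal distance $X$ of the two sites satisfies $1\le2X+4\varepsilon$, so $X>1/3$. Two such lines differ by less than $4\varepsilon$ at both abscissae, and so their slopes differ by less than $24\varepsilon$. On $[0,K]$ they differ by less than $28\varepsilon K<1$. Thus each of the two floors takes at most two values.

**(B)** *The sites of a given weight met by a given bundle have total radius $O(K)$.*

These sites lie within vertical distance 2 of one line and are pairwise at least 1 apart, so there are $O(K)$ of them. Visit them from left to right. A step of horizontal length $X$ has length at most $2X+4$, so the path has length $O(K)$. Lemma 4(ii) gives (B).

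Call $\sigma$ *concentrated* if it is met by a bundle of weight at least $2^{-20}w_\sigma$. By (B), a bundle of weight $\beta$ accounts for concentrated sites of value at most

$$\sum_{w\le2^{20}\beta}w\cdot O(K)=O(K\beta).$$

So all concentrated sites together have value $O(KW)$.

Now fix a weight $w$, and suppose that $k\ge1$ sites of this weight are not concentrated. By Few's bound and Lemma 4(ii), their value $V_w$ satisfies

$$V_w\le5Kw\sqrt k.\tag{5}$$

If $kw\le24W$, then $w\le24W$ and $V_w\le5K\sqrt{24Ww}$. These bounds sum to $O(KW)$ over all such $w$. Assume from now on that $kw>24W$.

The discs about the $k$ sites are disjoint. Along each line, join consecutive sites that it meets by an edge having the weight of the line. These edges weigh at least $kw/12-W>kw/24$ in total.

Draw each edge along its line between the two discs, and radially inside the discs. By the choice of $\varepsilon$, edges cross only at intersection points of lines. Each pair of lines produces at most one crossing.

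A line has *class* $\beta$, an integer power of two, if the weight of its bundle is in $[\beta,2\beta)$. Let $W_\beta$ be the total weight of the lines of class $\beta$, so that $\sum_\beta W_\beta=W$.

Every edge comes from a class $\beta=2^{-t}w$ with $t>20$. Since $\sum_{t>20}t^{-2}<1$, the edges from one such class weigh at least $kw/(24t^2)$. Keep only these edges. By (A), those joining any one pair of sites weigh less than $8\beta$.

Independently for each pair of sites, select at most one of its edges, taking an edge of weight $\mu$ with probability $\mu/(8\beta)$. The result is a simple graph. Its expected number of edges is at least $k\theta$, where

$$\theta=\frac{2^t}{192\,t^2}\ge8 .$$

Its expected number of crossings is at most $(W_\beta/8\beta)^2$. The crossing lemma and Jensen's inequality give

$$\Big(\frac{W_\beta}{8\beta}\Big)^2\ge\frac{k\theta^3}{64}-k\ge\frac{k\theta^3}{128}.$$

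Thus $\sqrt k=O(t^32^{-3t/2}W_\beta/\beta)$. Substituting in (5) and using $w=2^t\beta$, we obtain

$$V_w=O(t^32^{-t/2}KW_\beta).$$

The pair $(\beta,t)$ determines $w$. Hence these bounds sum to at most $O(K)\sum_\beta W_\beta\sum_tt^32^{-t/2}=O(KW)$. $\diamond$

### 4.2 Straightening an optimal solution

We use the splitting-off theorem of Lovász [13]; see also Mader [14]. It states that in a multigraph with all degrees even, the edges at any node $v$ can be paired with the following property. Replacing each pair $uv,vu'$ by an edge $uu'$, and deleting $v$ and all loops, preserves the edge-connectivity between every two other nodes.

The *excess* $\operatorname{ex}(\gamma)$ of a walk or curve $\gamma$ is its length minus the distance between its ends.

**Lemma 6** *Let $J\subseteq I$. Some optimal solution $s$ for $L(I)$ is the sum of a vector $s^0\ge0$ and finitely many walks $\gamma$ with weights $\mu_\gamma>0$, such that*

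$$\sum_\gamma\mu_\gamma\le\sum_{\sigma\in J}w_\sigma,\qquad h\cdot s^0+\sum_\gamma\mu_\gamma\operatorname{ex}(\gamma)\le L(I)-L(J).$$

PROOF: Take for $s$ an optimal vertex, which is rational. For each $\sigma\in J$, attach one new leaf to $p_\sigma$ and another to $p'_\sigma$, by links of capacity $w_\sigma$. Multiply all capacities by an integer $M$ that makes them even integers, and read them as edge multiplicities. The two leaves of $\sigma$ are then $Mw_\sigma$-edge-connected.

Split off all nodes of $N$. At most $M\sum_{\sigma\in J}w_\sigma$ edges remain, and they correspond to edge-disjoint trails between leaves. Remove the two leaf edges of each trail, and give the resulting walk in $G$ weight $1/M$. Let $s^0$ be the part of $s$ that these walks do not use.

Replace each walk with distinct ends by the link joining its ends, with the same weight, and drop the closed walks. The connectivities between leaves were preserved, so the resulting vector is feasible for $L(J)$. Its cost is $L(I)-h\cdot s^0-\sum_\gamma\mu_\gamma\operatorname{ex}(\gamma)$. $\diamond$

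**Lemma 7** *Let $K\ge40$ and $u>0$. Let $I_0,J\subseteq I$, where the radii in $I_0$ lie in $[u,Ku]$. Then*

$$\operatorname{val}(I_0)\le O(L(I))+O(K^6)\big(L(I)-L(J)\big)+400K^3u\sum_{\sigma\in J}w_\sigma .$$

PROOF: Rescale so that $u=1$. Put $\tau=1/(100K)$ and $\eta=\tau^2/K$. Take the decomposition of Lemma 6 and draw links as segments. By *mass* we mean length multiplied by weight, so the total mass of $s$ is $L(I)$.

Cut each walk into pieces of length $K$ and a shorter remainder. Call a piece of length $K$ *straight* if its excess is at most $\eta$. Everything other than the straight pieces, including $s^0$, is *waste*.

By the triangle inequality, the excesses of the pieces of a walk sum to at most the excess of the walk. Since $K/\eta=10^4K^4$, the total mass $B$ of waste satisfies

$$B\le10^4K^4\big(L(I)-L(J)\big)+K\sum_{\sigma\in J}w_\sigma.\tag{6}$$

A straight piece has two properties.

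- It lies within distance $\tau$ of the line through its ends. Indeed, a point of the piece at distance $a$ from that line forces $(K-\eta)^2+4a^2\le K^2$, so $a^2\le K\eta/2<\tau^2$.
- Its length inside any disc of radius $\tau$ is at most $2\tau+\eta\le3\tau$, because each of its subarcs has excess at most $\eta$.

For $\sigma\in I_0$, let $D_\sigma$ be the disc of radius $\tau$ about $p_\sigma$. By Lemma 4(i), every circle about $p_\sigma$ of radius less than $\tau$ separates $p_\sigma$ from its mate. Such a circle therefore meets links of total $s$-capacity at least $w_\sigma$. Integrating over the radius shows that $D_\sigma$ contains mass at least $\tau w_\sigma$. Call $\sigma$ *bad* if $D_\sigma$ contains waste of mass at least $\tau w_\sigma/2$, and *good* otherwise.

*Bad sites.* Scan them by nonincreasing weight, and select a site if its disc is disjoint from those already selected. The selected sites weigh at most $2B/\tau$ in total.

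Every bad site lies within $2\tau$ of a selected site of at least its weight. Sites of equal weight are at distance at least $1>4\tau$. So a selected site accounts for at most one site of each weight up to its own, and the bad sites weigh at most $4B/\tau$ in total. Their value is at most $4KB/\tau=400K^2B$. By (6), this gives the last two terms of the claim.

*Good sites.* If $\sigma$ is good, straight pieces have mass at least $\tau w_\sigma/2$ in $D_\sigma$. Those meeting $D_\sigma$ therefore weigh at least $w_\sigma/6$. The lines through their ends pass within $2\tau=1/(50K)$ of $p_\sigma$.

Partition the plane into a grid of half-open squares $Q$ of side $K$. Let $W_Q$ be the total weight of the straight pieces that come within $\tau$ of $Q$. By Lemma 5, the good sites in $Q$ have value $O(KW_Q)$. Each piece is counted for at most nine squares, so $\sum_QKW_Q\le9L(I)$. This gives the first term. $\diamond$

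### 4.3 Summing over the scales

PROOF OF THEOREM 1(a), EUCLIDEAN CASE: Consider a block $b$ that has sites. It has at most $n^3$ of them, and their weights differ by a factor below $2n^2$.

Let a site of largest radius have radius $r^*$ and weight $w^*$. The sites of radius below $r^*/(4n^5)$ have total value at most $w^*r^*/2$. Discard them. The remaining family $I$ has at least half the value of the block. Rescale so that its radii lie in $[1,4n^5]$.

Put $K=40+(\log n)^{1/7}$. For $j\ge0$, let $I_j$ consist of the sites of $I$ with radii in $[K^j,K^{j+1})$, and let

$$L_j=L(I_j\cup I_{j+1}\cup\cdots).$$

Apply Lemma 7 with $u=K^j$ to $I_j$ and the two families that define $L_j$ and $L_{j+5}$. This gives

$$\operatorname{val}(I_j)\le O(L_j)+O(K^6)(L_j-L_{j+5})+400K^3\sum_{t\ge5}K^{-t}\operatorname{val}(I_{j+t}).$$

Now sum over $j$.

- At most $1+\log(4n^5)/\log K$ of the $L_j$ are nonzero, and each is at most $L(I)$.
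- The differences $L_j-L_{j+5}$ sum to at most $5L(I)$.
- The last terms sum to at most $800K^{-2}\operatorname{val}(I)\le\operatorname{val}(I)/2$.

Therefore

$$\operatorname{val}(I)=O\Big(\frac{\log n}{\log K}+K^6\Big)L(I)=O\Big(\frac{\log n}{\log\log n}\Big)\,h\cdot s^b .$$

Summing over the blocks with Lemma 3 gives $\Lambda=O(\log n/\log\log n)\,h\cdot y$. Lemma 2 completes the proof. $\diamond$

## 5. Worst-case networks

### 5.1 A lower bound for flows and slacks

The examples have many levels of demand. One capacity vector restores all of them, whereas a cycle is efficient only at the few levels that match its length.

**Lemma 8** *Let $H,m\ge2$ be integers. Suppose that a metric instance has node sets $N_1,\dots,N_{H-1}$ such that, for each $l$,*

*(i) $|N_l|\ge(2m)^l/2$;*

*(ii) the nodes of $N_l$ are pairwise at least $m^{-l}$ apart;*

*(iii) at least half of the links inside $N_l$ have $d_e\ge2^{H-l}$.*

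*Then $Z^{\rm LP}_{\rm RFS}\ge2^H(H-1)/96$.*

PROOF: Let $(x,z,y)$ be feasible for the relaxation. Write $h_{ij}$ and $d_{ij}$ for the data of link $[ij]$. In sums over arcs, the triangle inequality gives $\sum h_{ij}x_{ij}\ge\sum h_{ij}d_{ij}$. Together with (3), this yields

$$\sum_ch(c)z_c\le2\,h\cdot y,\qquad\sum h_{ij}(d_{ij}-x_{ij})^+\le\sum h_{ij}(x_{ij}-d_{ij})^+\le2\,h\cdot y .$$

For every arc $(ij)$, add an artificial two-node cycle on $i$ and $j$, of cost $2h_{ij}$ and slack $(d_{ij}-x_{ij})^+$. The enlarged family satisfies $\sum_ch(c)z_c\le6\,h\cdot y$. By (2), the cycles containing both $i$ and $j$ now have total slack at least $d_{ij}$.

If a cycle $c$ contains $k\ge2$ nodes of $N_l$, then $k\le m^lh(c)$ by (ii). By (i), the fraction of the pairs in $N_l$ that it contains is at most $\min\{1,\,4h(c)^2/4^l\}$. Averaging over these pairs and using (iii), we obtain

$$2^{H-1}\le\sum_cz_c\min\{2^l,\ 4h(c)^2/2^l\}.$$

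For $a>0$, the sum of $\min\{2^l,a^2/2^l\}$ over all $l$ is at most $4a$. Taking $a=2h(c)$ and summing over $l$ gives

$$(H-1)2^{H-1}\le8\sum_ch(c)z_c.\tag{7}$$

The right side is at most $48\,h\cdot y$. $\diamond$

### 5.2 The two constructions

PROOF OF THEOREM 1(b): We build capacitated graphs $G_0,\dots,G_H$ with node sets $N_0\subset\dots\subset N_H$. The graph $G_0$ is a single *main* link of length 1 and capacity $2^H$. To obtain $G_{l+1}$, replace every main link of $G_l$ by two paths between its ends, each with capacity $2^{H-l-1}$ and each containing $m$ new main links of length $m^{-l-1}$. Capacities of repeated links are added. The paths are specified below.

Let $y$ be the integer capacity vector of $G_H$. For $e=[ij]$ with $i,j\in N_H$, put $d_e=0$ if $e$ is a link of $G_H$. Otherwise put $d_e=2^{H-l}$, where $l$ is least with $i,j\in N_l$.

The graph $G_l$ is connected and its capacities are at least $2^{H-l}$. A replacement never lowers the capacity of a cut. So every cut separating two nodes of $N_l$ has $y$-capacity at least $2^{H-l}$. Since $y_f=0$ whenever $d_f>0$, the vector $y$ satisfies (1), and $Z_{\rm GLR}\le h\cdot y$.

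*Metric case.* Let $m=2$, and let each path consist of two main links and a new midpoint. This is the diamond graph [9]. Let $h$ be the shortest-path metric of $G_H$. Then $h\cdot y\le2^H$.

We have $|N_l|\ge2\cdot4^{l-1}$, which is (i). Replacements preserve the distances between old nodes, which gives (ii). No link of $G_H$ lies inside $N_{H-1}$, which gives (iii). The ratio is thus at least $(H-1)/96$, on at most $4^H$ nodes.

*Euclidean case.* Let $H=m$, and let $G_0$ join $(0,0)$ to $(1,0)$. Main links are horizontal. The first path subdivides the old link into $m$ equal parts. The second rises vertically by $m^{-l-1}$, follows $m$ main links, and descends. Then

$$N_l=\Big\{\Big(tm^{-l},\ \sum_{k=1}^l\omega_km^{-k}\Big):\ t\in\{0,\dots,m^l\},\ \omega\in\{0,1\}^l\Big\}.$$

This set has $2^l(m^l+1)$ points, and their coordinates are multiples of $m^{-l}$. So (i) and (ii) hold. For $1\le l<H$, every link of $G_H$ inside $N_l$ is vertical. Vertical pairs form a fraction at most $1/(m^l+1)$ of the pairs in $N_l$, so (iii) holds.

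The main links of $G_H$ cost $2^H$ in total. Step $l$ adds vertical links of cost

$$(2m)^l\cdot2m^{-l-1}\cdot2^{H-l-1}=2^H/m .$$

Hence $h\cdot y=2^{H+1}$. The ratio is thus at least $(m-1)/192$, on $2^m(m^m+1)$ nodes.

Given $n$, take the largest construction that fits, and add nodes without demand. This affects neither (1) nor Lemma 8. We get $H=\Omega(\log n)$ in the metric case and $m=\Omega(\log n/\log\log n)$ in the Euclidean case. $\diamond$

**Random forests.** Könemann et al. [11] consider random forests that connect each pair with probability at least its fractional connectivity, capped at 1. They show that the expected cost may have to be nearly 4 times the fractional cost. In our metric example, $2^{-H}y$ costs at most 1 and gives connectivity at least $2^{-l}$ within $N_l$. Turn each tree of such a random forest into a cycle, possibly on two nodes, of at most twice its cost. Give that cycle slack $2^H$ times the probability of the tree. The derivation of (7) then shows that the expected cost is at least $(H-1)/32=\Omega(\log n)$.

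## 6. Conclusions and open questions

For a complete network whose symmetric demands exactly fill its links, protection by cycles costs $\Theta(\log n)$ times as much as unrestricted rerouting in the worst metric case, and $\Theta(\log n/\log\log n)$ times as much in the plane. Directing the cycles and moving the working flow do not change these orders. The ratios concern added capacity only. In the examples the existing capacity costs far more than either form of protection, so they are consistent with the total capacities reported in [15].

The bound on $\Lambda$ uses only the weaker conditions $y(\delta(S))\ge d_f$ for $f\in\delta(S)$. It therefore also applies to the survivable network problem with repeated links. For Euclidean instances in the plane, superimposing $w$ copies of each forest $F_w$ costs $O(\log n/\log\log n)$ times the value of the cut relaxation.

Two questions remain. Does the Euclidean bound hold in higher dimensions, where the square root in (5) is no longer available? And is there a polynomial algorithm that approximates (RFS) on these instances within a constant factor? By Theorem 1(b), such a guarantee cannot be proved by comparison with (GLR).
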